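# Near-Optimal Entrywise Array Completion for Mixed-Precision Collaborative Radar via Overlapping Virtual Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $J$ synchronized radar nodes observes a $J\times J$ submatrix of the $n\times n$ Hankel matrix of a far-field scene. We ask how accurately the quantized submatrix determines the whole matrix, for all scenes of rank at most $r$ with bounded entries. Each channel has an independent uniform dither and a step of at most $\Delta\in[1/n,2]$, where $\Delta=2$ means one bit. For $rn^{o(1)}\le J^2\le n$, we show that some placement of the nodes gives mean absolute error $n^{o(1)}\Delta r/J^2$ for all scenes simultaneously, with high probability. No target separation or incoherence is assumed. When $J\le r$, nuclear norm minimization attains this error. With step $\Delta$, no array or decoder improves on it by more than a factor $n^{o(1)}$, even if any $r/2$ channels are left unquantized. The construction makes many virtual elements coincide. Its root-mean-square error with one-bit data is at most $n^{o(1)}(r/J^2)^{5/6}$, whereas keeping one sample per virtual position limits the exponent to $1/2$ when $J^2\le cr^2/\log n$.

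## I. Introduction

Automotive MIMO radar obtains a large aperture from few antennas because each transmitter–receiver pair acts as a virtual element at the sum of their positions [2]. In a collaborative network, $J$ nodes provide $J^2$ monostatic and bistatic channels. A fusion center can fill the holes of this virtual array by using the fact that $r$ targets produce a Hankel matrix of rank at most $r$. Chen and Chi [3] proved that nuclear norm minimization recovers a fixed incoherent scene from nearly linearly many randomly located samples. MIMO samples, however, are strongly dependent. Hügel, Rauhut and Strohmer [4] recovered a fixed on-grid scene with about $\sqrt r$ random antennas. The guarantee of Rossi, Haimovich and Eldar [5] for *all* on-grid scenes needs a number of channels quadratic in $r$.

Coarse quantization reduces the traffic to the fusion center. With Gaussian or sub-Gaussian measurement vectors, the worst-case error can decay inversely with the number of measurements [6], [7]. These results use the independence of the measurement vectors and do not apply to a virtual array.

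Eamaz, Yeganegi, Hu, Soltanalian and Sun [1], following [8], proposed Hankel completion from a mixture of dithered one-bit and multi-bit data. Their theorem bounds the entrywise $\ell_1$ distance between any two low-rank matrices with the same quantized samples. It treats the observed entries as uniformly random, and it asks for about $\varepsilon^{-2}rn$ of them for mean error $\varepsilon$. It therefore does not say how many nodes a network needs. They also observed that the arrangement of the multi-bit converters hardly matters, although it affects the Cramér–Rao bound [9], and asked for an explanation.

In this paper, we determine the worst-case entrywise error for the sampling pattern that a network actually produces, up to a factor $n^{o(1)}$. For $rn^{o(1)}\le J^2\le n$, one-bit channels achieve mean error $r/J^2$, and this is optimal. Accuracy $\varepsilon$ thus costs about $\sqrt{r/\varepsilon}$ nodes. For $J\le r$, where the observed submatrix is no larger than the rank bound, the decoder is a convex program. Up to $r/2$ fine converters cannot change this rate, wherever they are placed. We also show that overlapping virtual elements, which sparse array design usually minimizes [15], can reduce the root-mean-square error by a polynomial factor.

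The proof borrows several ideas. Hashing coefficients at each sparsity scale and then suppressing interference within buckets is in the spirit of [10], [11]. Hashing frequencies by sampling on subgroups is used in [12]. Our hash combines block-source extraction [13] with tree regularization [14], and our windows follow the dyadic analysis of Hankel operators [16]. The new steps are to realize the hash by a sumset with prescribed multiplicities, and to use the resulting precision to lower the entropy of the error until $J$ random node positions can control it.

*Notation:* For a matrix, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, $\|\cdot\|_\star$ the nuclear norm, and $\|\cdot\|_{(r)}$ the sum of the $r$ largest singular values. We write $e(\theta)=\exp(2\pi\mathrm j\theta)$ and
$$\Lambda=\exp\sqrt{\log n\,\log\log n}=n^{o(1)}.$$
The letters $c,C$ denote positive absolute constants, and $n$ exceeds an absolute constant. **The relation $A\lesssim B$ means $A\le\Lambda^CB$.**

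## II. Collaborative Radar Sensing with Overlapping Virtual Elements

### A. Coherent Radar Network with Mixed Quantization Precision

The nodes occupy a set $P\subset\{0,\dots,n-1\}$, in units of half a wavelength, and each node transmits and receives. Channel $(t,t')\in P^2$ measures $x(t+t')$, where $r$ far-field targets give
$$x(z)=\sum_{k=1}^r a_k\,e(z\sin\theta_k/2),\qquad 0\le z\le 2n-2.$$
Let $\mathbf X=\mathcal H(x)=[x(t+t')]_{t,t'=0}^{n-1}$. We treat the whole class
$$\mathcal K_r=\{\mathcal H(x):\ \operatorname{rank}\mathcal H(x)\le r,\ \|\operatorname{Re}x\|_\infty\le1,\ \|\operatorname{Im}x\|_\infty\le1\}.$$
The *multiplicity* of a virtual position is $m(z)=\#\{(t,t')\in P^2:t+t'=z\}$.

Each channel quantizes its real and imaginary parts by
$$a\mapsto\Delta_{t,t'}\left(\left\lfloor\frac{a+\tau}{\Delta_{t,t'}}\right\rfloor+\frac12\right),\qquad \tau\sim\mathcal U_{[-\Delta_{t,t'}/2,\,\Delta_{t,t'}/2]}.$$
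The dithers are independent across channels and parts, and they are known to the fusion center. The *thresholds* of a quantizer are its jump points, which form a uniformly shifted lattice. On $[-1,1]$, step $2$ is a one-bit comparator. We allow arbitrary noise of size at most $\sigma\le1$ in each part before quantization.

### B. Mixed-Quantized Hankel Matrix Completion

**Definition 1.** A Hankel matrix $\mathbf Y=\mathcal H(y)$ is *$\sigma$-consistent* with $\mathbf X$ if the following holds in every channel $(t,t')$. No real-part threshold lies between $\operatorname{Re}x(t+t')$ and $\operatorname{Re}y(t+t')$ at distance greater than $\sigma$ from both, and likewise for imaginary parts.

Matrices with identical noiseless outputs are $0$-consistent. The first lemma describes what consistency implies on the virtual array itself.

**Lemma 1.** *Let $r<n$, and let all steps be at most $\Delta\in[1/n,2]$. Fix a set $I$ of positions, a finite family $\mathcal F$ of functions on $I$, and $\kappa\ge n^{-2}$. With probability at least $1-n^{-2}$, the following hold for every $\mathbf X\in\mathcal K_r$ and every $\sigma$-consistent $\mathbf Y$, with $h=y-x$.*

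*(i) If $m(z)\ge1$, then $|h(z)|\lesssim\Delta/m(z)+\sigma$.*

*(ii) If $\max_I|h-\varphi|\le\kappa$ for some $\varphi\in\mathcal F$, then*
$$\sum_{z\in I}m(z)|h(z)|\lesssim\Delta(r+\log|\mathcal F|)+(\kappa+\sigma)|P|^2.$$

The main theorem extends this control to the entire aperture.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $\Lambda^Cr\le J^2\le n$, some set $P$ of at most $J$ nodes has the following property. Fix $\sigma\in[0,1]$, $\Delta\in[1/n,2]$, and any arrangement of steps $\Delta_{t,t'}\le\Delta$. With probability at least $1-1/n$ over the dithers,*
$$\frac{\|\mathbf X-\mathbf Y\|_1}{n^2}\le\Lambda^C\left(\frac{\Delta r}{J^2}+\sigma\right)\tag{1}$$
*for every $\mathbf X\in\mathcal K_r$ and every $\sigma$-consistent Hankel matrix $\mathbf Y$ such that either*

*(a) $\mathbf Y\in\mathcal K_r$, or*

*(b) $J\le r$ and $\|\mathbf Y\|_\star\le\|\mathbf X\|_\star$.*

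*If $\sigma=0$, the same pairs also satisfy*
$$\frac{\|\mathbf X-\mathbf Y\|_{\rm F}}{n}\le\Lambda^C\Delta\left(\frac r{J^2}\right)^{5/6}.\tag{2}$$

Lemma 1 is proved in Appendix A, and Theorem 1 in Appendices B and C.

To recover $\mathbf X$, the fusion center can solve the convex program
$$\begin{aligned}&\underset{y}{\text{minimize}}\quad\|\mathcal H(y)\|_\star\\&\text{subject to}\quad\text{each part of }y(t+t')\text{ is within }\sigma\text{ of the closed cell reported by channel }(t,t').\end{aligned}\tag{3}$$
The true sequence is feasible, and every feasible point is $\sigma$-consistent with it. Hence every minimizer satisfies (1) when $J\le r$, and also (2) when in addition $\sigma=0$.

## III. Investigation of Optimality

In this section $\sigma=0$. The lower bounds hold for every array and every value of the dithers. If two scenes give identical outputs, any decoder errs on one of them by at least half their distance. The first bound is a standard threshold count (compare [7]).

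**Theorem 2.** *Let $r\le n$. Leave at most $r/2$ channels unquantized. Let the others have steps at most $2$, and let $\Theta$ be the sum of their reciprocal steps. Then two matrices in $\mathcal K_r$ give identical outputs and satisfy*
$$\frac{\|\mathbf X-\mathbf Y\|_1}{n^2}\ge\frac{r}{8(4\Theta+r)}.$$

Now let $1/n\le\Delta_2\le\Delta_1\le2$. Suppose that at most $M_q\le J^2$ channels have step $\Delta_2$ and the rest have step $\Delta_1$. Let $\varepsilon^\star$ be the infimum of the worst-case mean absolute error on $\mathcal K_r$, over arrays of at most $J$ nodes, arrangements, dithers and decoders.

**Corollary 1.** *Under the hypothesis of Theorem 1, up to factors $\Lambda^{O(1)}$,*
$$\varepsilon^\star=\begin{cases}\Delta_1r/J^2,&M_q\le r/2,\\[2pt] r\big/\left(J^2/\Delta_1+M_q/\Delta_2\right),&M_q\ge4\Lambda^Cr.\end{cases}$$
*In the first case, every arrangement of the fine converters on the array of Theorem 1 attains this order.*

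*Proof.* The lower bounds follow from Theorem 2, with the fine channels treated as unquantized in the first case. For the upper bounds, apply Theorem 1(a) with $J$ nodes and step $\Delta_1$, or with $\lfloor\sqrt{M_q}\rfloor$ nodes and step $\Delta_2$. ∎

This gives a worst-case form of the indifference to arrangement observed in [1]. The next result shows that (2) depends on keeping the overlapping channels.

**Theorem 3.** *Let $r\le n$ and $r\le J^2\le cr^2/\log n$. Suppose that the channels are one-bit and only one channel is retained per virtual position. Then two matrices in $\mathcal K_r$ give identical outputs and satisfy*
$$\frac{\|\mathbf X-\mathbf Y\|_{\rm F}}n\ge c\left(\frac r{J^2\log n}\right)^{1/2}.$$

For example, let $J=r^{3/4}$ and let $n\ge J^2$ be polynomial in $r$. Without overlap, the worst-case root-mean-square error is at least $r^{-1/4-o(1)}$. With overlap, program (3) achieves $r^{-5/12+o(1)}$. Theorems 2 and 3 are proved in Appendix D.

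## IV. Discussion

For sparse networks with $\Lambda^Cr\le J^2\le n$, the $J^2$ dependent channels attain the threshold-counting limit on entrywise error, up to $n^{o(1)}$. The result is asymptotic. The factor $\Lambda^C$ is not small at present automotive array sizes, and the construction uses random choices. The bounds concern the completed array response, since individual angles cannot be estimated stably without separation. It remains open whether $5/6$ is the best exponent in (2), and whether an efficient decoder attains (1) when $J$ is much larger than $r$.

## Appendix A: Proof of Lemma 1

We use the Hoeffding, Chernoff, Bernstein, bounded-differences, symmetrization and contraction inequalities in their standard forms [17]. We also need two approximation facts.

**Lemma 2.** *(i) For $r<n$, there is a set $\mathcal N$ of sequences with $\log|\mathcal N|\le Cr\log n$ that approximates every sequence of $\mathcal K_r$ within $n^{-2}$ in each part of each entry.*

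*(ii) Let $N\le2n$, and let $f:\mathbb Z_N\to\mathbb C$ have Fourier coefficients of $\ell_1$ norm at most $A$. Then $f$ is uniformly within $CA\sqrt{(\log n)/k}$ of an average of $k$ functions $2A\omega\chi$, where $\chi$ is a character and $\omega\in\{0,\pm1,\pm\mathrm j\}$.*

*Proof.* (i) The first $r+1$ rows of $\mathbf X$ are dependent. Solving for the last row with a nonzero coefficient gives a recurrence $x(z)=\sum_{i=1}^rb_ix(z-i)$ for $r\le z\le n-1$. The reversed sequence satisfies a similar recurrence. Thus all entries are polynomials of degree at most $n$ in $8r$ real parameters.

Any $K$ real polynomials of degree at most $n$ in $8r$ variables have at most $(CnK)^{8r}$ sign patterns, zeros included [18]. Apply this to $\operatorname{Re}x(z)-i/n^2$ and $\operatorname{Im}x(z)-i/n^2$ for $|i|\le n^2$, and keep one sequence of $\mathcal K_r$ for each pattern that occurs.

(ii) This is Maurey's argument. The function $f$ is a convex combination of the functions $2A\omega\chi$. Sample $k$ of them independently and apply Hoeffding's inequality at each of the $N$ points. ∎

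A fixed open interval of length $\ell$ avoids the thresholds of one quantizer with probability at most $e^{-\ell/\Delta}$. We treat real parts, since imaginary parts are handled identically.

For Lemma 1(i), divide the line into intervals of length $\ell_z=10\Delta\log n/m(z)$. Each has an interior free of all thresholds at position $z$ with probability at most $n^{-10}$. Only $O(n^2)$ of them lie within $\sigma+2\ell_z$ of $[-1,1]$. With probability $1-O(n^{-7})$, all of these contain a threshold, for every $z$. Consistency then forces $|\operatorname{Re}h(z)|\le2\sigma+2\ell_z$.

For (ii), fix $x'\in\mathcal N$ and $\varphi\in\mathcal F$. At each $z\in I$, take the open interval between $\operatorname{Re}x'(z)$ and $\operatorname{Re}(x'+\varphi)(z)$, and shorten it by $2\kappa+\sigma$ at each end. Its length is
$$\ell'_z=(|\operatorname{Re}\varphi(z)|-4\kappa-2\sigma)^+.$$
All these intervals are free of thresholds with probability at most $\exp(-\sum_Im(z)\ell'_z/\Delta)$. By a union bound, with probability at least $1-n^{-3}$ this happens only for pairs with
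$$\sum_Im(z)\ell'_z\le\Delta\log(n^3|\mathcal N||\mathcal F|).$$
If $x'$ approximates $x$ and $\varphi$ approximates $h$, consistency makes the intervals free of thresholds. Since $|\operatorname{Re}h(z)|\le\ell'_z+5\kappa+2\sigma$, the claim follows. ∎

## Appendix B: Sumset Designs on a Cyclic Group

Let $\rho\ge r$ and $u\ge1$, and suppose that $M=\sqrt{\rho u}$ is an integer. Let $N=p_1\cdots p_d\in[M,n]$ be a product of distinct primes in $[\Lambda,2\Lambda]$, and put $G=\mathbb Z_N\cong\prod_i\mathbb Z_{p_i}$. Since $d\le\log n/\log\Lambda$, we have $(C\log n)^d\lesssim1$. No implied constant in this appendix depends on $\rho$ or $u$.

Write $\chi_a(z)=e(\sum_ia_iz_i/p_i)$ and $f=\sum_a\hat f(a)\chi_a$. Let $\hat f^*_s$ be the $s$-th largest of the numbers $|\hat f(a)|$, with $\hat f^*_s=0$ for $s>N$. Norms $L^q$ refer to the uniform probability measure unless another is shown. For a measure $\nu$, put $\check\nu(a)=\int\chi_a\,d\nu$. For $U\subset G$, put $m_U(z)=\#\{(t,t')\in U^2:t+t'=z\}$.

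The first design controls the $s$-th largest coefficient using positions of multiplicity about
$$\mu_s=\min\{u,\sqrt{su}\}.$$

**Lemma 3.** *For each integer $1\le s\le\min\{r,N\}$, there are a set $U_s\subset G$ with $|U_s|\lesssim M$ and a finite family $\mathcal V_s$ of probability measures with the following properties. Each $\nu\in\mathcal V_s$ satisfies*
$$m_{U_s}\gtrsim M^2\nu\ \text{ on }G,\qquad m_{U_s}\gtrsim\mu_s\ \text{ on }\operatorname{supp}\nu.\tag{4}$$
*Every $f:G\to\mathbb C$ satisfies*
$$\sqrt s\,\hat f^*_s\lesssim\max_{\nu\in\mathcal V_s}\|f\|_{L^2(\nu)}+\|\hat f\|_1/\sqrt\rho.\tag{5}$$

*Proof.* **Construction.** A *profile* is a vector $(b_i)$ of powers of two with $b_i\le p_i$ and $\prod b_i\le s$. A *seed* is a vector with entries $y_i=\lceil\xi(p_i-1)\rceil$ for some $\xi\in(0,1]$. There are at most $(C\log n)^d$ profiles and $\sum p_i$ seeds, so there are $\lesssim1$ pairs. We build one measure and one set for each pair, and let $U_s$ be the union of the sets.

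Put $L^\star=\max\{s,\sqrt{su}\}$. Then $\mu_s\le L^\star\le N$ and $\mu_sL^\star=su$. Increasing the $b_i$ by unit steps, choose integers $L_i\in[b_i,p_i]$ whose product $L$ lies in $[L^\star,2L^\star]$.

Let $\pi$ be the law of $(y_i(v_i-v_i'))_i$, where the $v_i,v_i'$ are independent and uniform on $\{0,\dots,L_i-1\}$. Then $\pi\le1/L$ pointwise, and
$$\check\pi(a)=\prod_iF_{L_i}(y_ia_i/p_i),\qquad 0\le F_l(\theta)\le\min\{1,(2l\|\theta\|)^{-2}\}.$$
Here $F_l$ is the Fejér kernel normalized by $F_l(0)=1$, and $\|\theta\|$ is the distance to $\mathbb Z$.

Since each $L_i\le2\Lambda$, we can split the coordinates greedily into three blocks $I_0,I_1,I_2$. The product of the $L_i$ over $I_0$ lies in $[\mu_s,2\Lambda\mu_s]$, and the products over $I_1$ and $I_2$ are each at most $2\Lambda\sqrt{L/\mu_s}$. For $k=1,2$, define
$$A_k=\{(y_iv_i)_i:\ |v_i|<2L_i\text{ for }i\in I_0\cup I_k,\ v_i=0\text{ otherwise}\}.$$
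Then $|A_k|\lesssim\sqrt{\mu_sL}\lesssim\sqrt{su}$. Every point of $\operatorname{supp}\pi$ has at least $\mu_s$ representations in $A_1+A_2$, because the second summand may use any $v_i\in\{0,\dots,L_i-1\}$ in each coordinate of $I_0$.

Choose $q=\lceil\sqrt{\rho/s}\rceil$ independent uniform points $e_1,\dots,e_q\in G$, with empirical measure $\epsilon$. Note that $q|A_k|\lesssim M\le N$. By the Hoeffding and Chernoff bounds, we can fix these points so that
$$\beta:=\max_{a\ne0}|\check\epsilon(a)|^2\lesssim\sqrt{s/\rho},$$
and so that each point of $G$ lies in $\lesssim1$ of the translates $A_k+e_j$.

Take $\nu=\pi*\epsilon*\epsilon$, and take the union of these translates as the set. Its size is $\lesssim M$. Counting representations gives
$$m_{U_s}(z)\gtrsim\mu_s\,\#\{(j,j'):z-e_j-e_{j'}\in\operatorname{supp}\pi\}.$$
The count on the right is at least $1$ on $\operatorname{supp}\nu$, and it is always at least $Lq^2\nu(z)$. Since $\mu_sLq^2\ge\rho u=M^2$, this proves (4).

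**Choice of profile and seed.** Let $S$ index $s$ largest coefficients of $f$. View $S$ as the leaves of a tree whose vertices are coordinate prefixes. For $i=d,\dots,1$, group the prefixes of length $i-1$ by the dyadic size of their number of children. Keep the group with the most leaves, and prune each of its prefixes to exactly $b_i$ children, where $b_i$ is the corresponding power of two. Each step loses a factor at most $C\log n$. We obtain a profile and a subset $S'$ with $|S'|=\prod b_i\gtrsim s$. For $a$ uniform on $S'$, the coordinate $a_i$ is uniform on $b_i$ values given $a_{<i}$.

Divide the circle into $b_i$ equal half-open arcs, and let $Z_i$ be the arc containing $y_ia_i/p_i$. Take $\xi$ uniform, so that each $y_i$ is a uniform nonzero residue. Two distinct values of $a_i$ then share an arc with probability at most $4/b_i$. Hence the collision probability of $Z_i$ given $(a_{<i},y)$ has mean at most $5/b_i$.

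Shannon entropy is at least the negative logarithm of the collision probability. The chain rule and Jensen's inequality therefore give
$$H(Z_1,\dots,Z_d\mid y)\ge\sum_iH(Z_i\mid a_{<i},y)\ge\sum_i\log(b_i/5).$$
For some seed, $S'$ thus occupies at least $5^{-d}|S'|$ products of arcs. Keep one element in each to form $S''$, so that $|S''|\gtrsim s$. Summing the Fejér bound over all products of arcs, and using $L_i\ge b_i$, gives
$$\sum_{a\in S''}\check\pi(a'-a)\le C^d\lesssim1\qquad\text{for every }a'.\tag{6}$$

**Proof of (5).** We may assume $\hat f^*_s>0$. Let $\nu$ correspond to this profile and seed, and put $g=\sum_{a\in S''}(\hat f(a)/|\hat f(a)|)\chi_a$. Since $\check\nu=\check\pi\,\check\epsilon^{\,2}$, inequality (6) gives
$$\|g\|^2_{L^2(\nu)}\lesssim s,\qquad\Big|\int f\bar g\,d\nu-\sum_{a\in S''}|\hat f(a)|\Big|\lesssim\beta\|\hat f\|_1.$$
By Cauchy–Schwarz, $s\hat f_s^*\lesssim\sqrt s\,\|f\|_{L^2(\nu)}+\sqrt{s/\rho}\,\|\hat f\|_1$. ∎

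The second design compares averages over a sumset with averages over $G$.

**Lemma 4.** *Let $\mathcal G$ be a family of functions on $G$ bounded by $1$, with $\log|\mathcal G|\le\eta$ and $\eta\ge1$. There are a set $U_0$ with $|U_0|\le2M$ and a probability measure $\nu_0$ such that $m_{U_0}\gtrsim M^2\nu_0$ and $\max_{a\ne0}|\check\nu_0(a)|\lesssim1/M$. Moreover, for every $f$ and every $g\in\mathcal G$,*
$$\Big|\int f\bar g\,d\nu_0-\mathbb E_Gf\bar g\Big|\lesssim\sqrt{\frac\eta M}\left(\|f\|_{L^1}+\frac{\|\hat f\|_1}{\sqrt M}\right).\tag{7}$$

*Proof.* Let $t_1,\dots,t_M,t_1',\dots,t_M'$ be independent and uniform on $G$. Let $U_0$ be the set of these points, and let $\nu_0$ be the empirical measure of the sums $t_i+t_j'$. With probability $1-o(1)$, each of the two samples repeats no point more than $C\log n$ times and has all nontrivial character averages $\lesssim M^{-1/2}$. This gives the first two claims.

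Let $\mathcal B$ be the set of $f$ for which the parenthesis in (7) is at most $1$. Symmetrization and contraction, applied to the real and imaginary parts with random signs $\zeta_j$, give
$$\mathbb E\sup_{f\in\mathcal B}\frac1M\sum_j|f(t_j')|\le2+C\sqrt M\;\mathbb E\max_a\Big|\frac1M\sum_j\zeta_j\chi_a(t_j')\Big|\lesssim1.$$
Fix a sample $(t'_j)$ that has the properties above and for which this supremum is $\lesssim1$. Put
$$\psi_{f,g}(t)=\frac1M\sum_j(f\bar g)(t+t_j').$$
Its mean over $G$ is $\mathbb E_Gf\bar g$. Since $\mathcal B$ is translation invariant, $|\psi_{f,g}|\lesssim1$ for all $f\in\mathcal B$.

Define
$$W_g=\sup_{f\in\mathcal B}\Big|\frac1M\sum_i\psi_{f,g}(t_i)-\mathbb E_Gf\bar g\Big|.$$
For $f=\chi_a$, the function $\psi_{f,g}$ is bounded by $1$, and Parseval's identity shows that its variance is $\lesssim1/M$. By Bernstein's inequality, the largest deviation over all characters has expectation $\lesssim1/M$. Since $\|\hat f\|_1\le\sqrt M$ on $\mathcal B$, we get $\mathbb EW_g\lesssim M^{-1/2}$.

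Changing one $t_i$ changes $W_g$ by $\lesssim1/M$. The bounded-differences inequality and a union bound give $\max_gW_g\lesssim\sqrt{\eta/M}$ with probability at least $3/4$. ∎

## Appendix C: Proof of Theorem 1

### A. The array

Take $M=\lfloor\Lambda^{-C_1}J\rfloor$, $\rho=\Lambda^{C_0}r$ and $u=M^2/\rho$. The constants $C_1$ and $C_0$ are fixed below. For $C$ large enough, the hypothesis gives $1\le u\le J^2/r\le n$. In case (b) we have $u\le r$.

We describe the construction for positions $z\le n-1$. Positions $z\ge n$ are handled by the reflection $t\mapsto n-1-t$, $z\mapsto2n-2-z$, which preserves all the matrix norms used.

Put every $t<\lceil2\Lambda M\rceil$ into $P$. Call the positions $z<\lceil2\Lambda M\rceil$ and their reflections the *corners*. There, $m(z)$ equals the number of matrix entries on antidiagonal $z$.

List the primes of $[\Lambda,2\Lambda]$ as $p_1,p_2,\dots$; their product exceeds $n$. Starting from the first uncovered position $z_0$, let $N$ be the largest product $p_1\cdots p_d\le z_0$. Form the *window*
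$$I=[z_0,z_0+N-1]\cap[0,n-1],\qquad W=[0,\max I],$$
and repeat. Since $N\ge z_0/(2\Lambda)\ge M$, there are $\lesssim1$ windows, and $|W|\lesssim N$.

For a sequence $h$, let $f$ be the function on $\mathbb Z_N$ with $f(z\bmod N)=h(z)$ for $z\in I$, and zero on any remaining residues. For each window, define a family $\Phi$ as follows.

- If $u\le r$, it consists of the sums of at most $2u$ characters with Gaussian integer coefficients of modulus at most $n^2$.
- If $u>r$, it consists of the windowed differences of two members of $\mathcal N$.

Let $\mathcal G$ consist of the phases $\varphi/|\varphi|$ for $\varphi\in\Phi$, with $0/0=0$. We may take $\eta=C\min\{u,r\}\log n$.

Let $U$ be the union of $U_0$ from Lemma 4 and the sets $U_s$ from Lemma 3, over powers of two $s\le\min\{r,N\}$. Add to $P$ every $t\in W$ whose residue lies in $U$. Then
$$m(z)\ge m_U(z\bmod N)\qquad(z\in I).\tag{8}$$
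Indeed, a pair of residues with sum $z$ lifts to a channel $(t,z-t)\in W^2$ with $0\le t<N$.

In total $|P|\lesssim M$, with a constant independent of $C_0$ and $C_1$. Fix $C_1$ so that $|P|\le J$.

### B. Comparison of norms

Put $\mathbf Z=\mathcal H(h)$ and $\mathbf Z_I=\mathcal H(1_Ih)$. We claim that
$$N\|\hat f\|_1\lesssim\|\mathbf Z\|_\star,\qquad\|\mathbf Z_I\|_{(r)}\lesssim N\sum_{s\le r}\hat f^*_s.\tag{9}$$

Entrywise multiplication by $1_I(t+t')$ is an integral of two-sided multiplications by $\operatorname{diag}(e(\theta t))$ against a Dirichlet kernel. It therefore increases $\|\cdot\|_\star$ and $\|\cdot\|_{(r)}$ by at most $C\log n$.

The $N\times N$ matrix $\mathbf C=[f(t+t')]_{t,t'\in\mathbb Z_N}$ has singular values $N|\hat f(a)|$. Let $\boldsymbol\Pi$ be the $|W|\times N$ zero–one matrix recording residues modulo $N$. Its operator norm is $\lesssim1$. The matrix $\mathbf Z_I$ is supported on $W^2$, and its first $N$ rows, multiplied by $\boldsymbol\Pi$, equal $\mathbf C$. Conversely, on $W^2$ it is the entrywise product of $\boldsymbol\Pi\mathbf C\boldsymbol\Pi^\top$ with $1_I(t+t')$. These two facts prove (9).

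Each antidiagonal in $I$ has $\lesssim N$ entries, so also
$$\|\mathbf Z_I\|_1\lesssim N^2\|f\|_{L^1},\qquad\|\mathbf Z_I\|_{\rm F}\lesssim N\|f\|_{L^2}.\tag{10}$$

### C. Error bounds

Let $h=y-x$ and $\bar\Delta=\Delta+u\sigma$. For each window, put $D=\bar\Delta n/N\ge\bar\Delta$. We apply Lemma 1 once per window, with the deterministic families specified in Step 2. All its conclusions then hold with probability at least $1-1/n$. Below, $s$ ranges over powers of two.

Let $\mathbf Z_0$ be the corner part of $\mathbf Z$. Lemma 1(i) gives
$$\|\mathbf Z_0\|_{\rm F}\lesssim\Delta+\sigma M\le n\bar\Delta/u.\tag{11}$$

**Step 1: the nuclear norm.** In both cases of the theorem, $\|\mathbf Z\|_\star\le2\|\mathbf Z\|_{(r)}$. In case (a), this holds because $\operatorname{rank}\mathbf Z\le2r$. In case (b), it follows from Mirsky's inequality [19] for singular values $\varsigma_i$:
$$\|\mathbf X\|_\star\ge\|\mathbf X+\mathbf Z\|_\star\ge\sum_i|\varsigma_i(\mathbf X)-\varsigma_i(\mathbf Z)|\ge\|\mathbf X\|_\star+\|\mathbf Z\|_\star-2\|\mathbf Z\|_{(r)}.$$

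For each window and each $s\le\min\{r,N\}$, define
$$\gamma_s=\min\Big\{\sqrt s\,\hat f_s^*,\ \max_{\nu\in\mathcal V_s}\|f\|_{L^2(\nu)}\Big\}.$$
By (5),
$$\sqrt s\,\hat f^*_s\lesssim\gamma_s+\|\hat f\|_1/\sqrt\rho.\tag{12}$$
Summing (9) over windows and dyadic blocks gives
$$\|\mathbf Z\|_\star\le\Lambda^{C_2}\Big(\sqrt r\,\|\mathbf Z_0\|_{\rm F}+\max_{I,s}N\sqrt s\,\gamma_s+\sqrt{r/\rho}\,\|\mathbf Z\|_\star\Big),$$
where $C_2$ does not depend on $C_0$.

Fix $C_0$ so that $\Lambda^{C_2}\sqrt{r/\rho}\le1/2$, and so that the full coefficient of $\|f\|_{L^1}$ in (7) is at most $1/2$. The second requirement can be met because $\eta/M\le C\sqrt{r/\rho}\,\log n$. We obtain
$$\|\mathbf Z\|_\star\lesssim\sqrt r\,\|\mathbf Z_0\|_{\rm F}+\max_{I,s}N\sqrt s\,\gamma_s.\tag{13}$$

By (4), (8) and Lemma 1(i), and since $\mu_s\le u$,
$$|f|\lesssim\bar\Delta/\mu_s\quad\text{on }\operatorname{supp}\nu,\qquad\nu\in\mathcal V_s.\tag{14}$$
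Thus $\gamma_s\lesssim\bar\Delta/\mu_s$. Combining (9), (11) and (13) yields
$$\|\hat f\|_1\lesssim D\alpha,\qquad\alpha=\max\{\sqrt r/u,\ u^{-1/2}\}.\tag{15}$$

**Step 2: the mean error on the virtual array.** Suppose first that $u\le r$, so that $\alpha=\sqrt r/u$. By (15) and Lemma 2(ii) with $k=r$, the function $f$ is uniformly within $\lesssim D/u$ of a member of a fixed family of at most $(5N)^r$ functions.

If $u>r$, we are in case (a). Then $h$ is uniformly within $4n^{-2}\le4D/u$ of a difference of two members of $\mathcal N$.

In either case, Lemma 1(ii) applies with $\log|\mathcal F|\lesssim r$ and $n^{-2}\le\kappa\lesssim D/u$. Since $r\le M^2/u$, it gives $\sum_Im|h|\lesssim M^2D/u$. By (4), (8) and Lemma 4,
$$\|f\|_{L^1(\nu)}\lesssim D/u\qquad\text{for }\nu=\nu_0\text{ and every }\nu\in\mathcal V_s.\tag{16}$$

**Step 3: the mean error on the aperture.** We first show that $\|f-\varphi\|_{L^1}\lesssim D/u$ for a positive multiple $\varphi$ of a member of $\Phi$. For $u>r$, this was shown in Step 2.

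For $u\le r$, we have $\sqrt s\,\hat f_s^*\lesssim D/u$ for every $s\ge u$. When $s\le r$, this follows from (12), (14) and (15), because $\mu_s=u$. When $s>r$, it follows from $\hat f^*_s\le\|\hat f\|_1/s$. Hence deleting fewer than $2u$ coefficients of $f$ leaves a function of $L^2$ norm $\lesssim D/u$. Round the deleted coefficients to $(D/u^2)\mathbb Z[\mathrm j]$. This adds at most $2D/u$ in $L^2$. By (15), the resulting Gaussian integers have modulus $\lesssim\sqrt r\,u\le n$, hence at most $n^2$. They define the required $\varphi$.

Let $g\in\mathcal G$ be the phase of $\varphi$. Then
$$|\mathbb E_Gf\bar g|\ge\|f\|_{L^1}-2\|f-\varphi\|_{L^1}.$$
Apply (7), absorb $\frac12\|f\|_{L^1}$, and use (15) and (16). This gives
$$\|f\|_{L^1}\lesssim\frac Du+\frac{\sqrt{\min\{u,r\}}}{M}\,D\alpha\lesssim\frac Du,$$
since $\alpha\sqrt{\min\{u,r\}}=\sqrt{r/u}$ and $M\ge\sqrt{ru}$.

Sum (10) over the windows, and use $\|\mathbf Z_0\|_1\le n\|\mathbf Z_0\|_{\rm F}$ with (11). We get
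$$\|\mathbf Z\|_1\lesssim n^2\bar\Delta/u=n^2(\Delta/u+\sigma).$$
Since $1/u\lesssim r/J^2$, this proves (1).

**Step 4: the Frobenius norm.** Integrating $f\bar\chi_a$ against $\nu_0$ gives
$$|\hat f(a)|\lesssim\|f\|_{L^1(\nu_0)}+\|\hat f\|_1/M\lesssim D/u.$$
Also, (14) and (16) give $\|f\|_{L^2(\nu)}\lesssim D(\mu_su)^{-1/2}$ for $\nu\in\mathcal V_s$. Therefore
$$\gamma_s\lesssim D\min\{\sqrt s/u,\ (\mu_su)^{-1/2}\}\le Du^{-5/6}.$$
For the last inequality, use the first term when $s\le u^{1/3}$. Otherwise $\mu_s\ge u^{2/3}$, and the second term suffices.

Now (13) and (9) give $\|\hat f\|_1\lesssim\sqrt r\,Du^{-5/6}$. It follows that $\sqrt s\,\hat f_s^*\lesssim Du^{-5/6}$ for every $s$, by (12) when $s\le r$ and by $\hat f_s^*\le\|\hat f\|_1/s$ otherwise. Parseval's identity gives $\|f\|_{L^2}\lesssim Du^{-5/6}$. Summing (10) and adding (11) yields $\|\mathbf Z\|_{\rm F}\lesssim n\bar\Delta u^{-5/6}$. For $\sigma=0$, this is (2). ∎

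## Appendix D: Proofs of Theorems 2 and 3

For $k\le n$, a $k$-periodic sequence has Hankel rank at most $k$. Each residue class modulo $k$ occupies at least $n^2/(2k)$ matrix entries. All sequences below are real.

*Proof of Theorem 2.* Let $g\ge r/2$ be the number of classes modulo $r$ that contain no unquantized channel. Let $K_i$ be the total number of real-part thresholds in $[-1,1]$ belonging to the $i$-th such class. A channel has at most $4/\Delta_{t,t'}$ of them, so $\sum_iK_i\le4\Theta$.

In class $i$, choose two values in $[-1,1]$ at distance $1/(K_i+1)$ inside a gap between thresholds. In the other classes, choose both values to be zero. The two resulting $r$-periodic sequences give identical outputs. By Cauchy–Schwarz,
$$\frac{\|\mathbf X-\mathbf Y\|_1}{n^2}\ge\frac1{2r}\sum_{i=1}^g\frac1{K_i+1}\ge\frac{g^2}{2r(4\Theta+g)}\ge\frac r{8(4\Theta+r)}.\qquad∎$$

*Proof of Theorem 3.* Put $k=\lceil CJ^2\log n/r\rceil$ with $C$ large. For $c$ small, $k\le r/2$. Some class $B$ modulo $k$ contains at most $J^2/k$ sampled positions, and each of them has at most one real-part threshold in $(-1,1)$.

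At such a position, set $v(z)=1/2$ if there is a threshold in $(-1,0]$, and $v(z)=-1/2$ otherwise. Set $v=0$ elsewhere on $\mathbb Z_{2n}$. By Cauchy–Schwarz and Parseval, $\|\hat v\|_1\le\sqrt{J^2/k}$.

Apply Lemma 2(ii) with $\lfloor r/4\rfloor$ terms and take real parts. This gives a sequence $x$ of Hankel rank at most $r/2$ with $\|x-v\|_\infty\le1/8$. Put $y=x+\frac14 1_B$. Both matrices belong to $\mathcal K_r$, and no threshold separates their samples. Finally,
$$\|\mathbf X-\mathbf Y\|_{\rm F}^2\ge n^2/(32k),$$
which is the stated bound. ∎
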